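# Type 1 error control for the optimal transport-based independence test under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We prove that optHSIC, the test of independence between a covariate and a right-censored lifetime introduced by Rindt, Sejdinovic and Steinsaltz, has asymptotically correct type 1 error however censoring depends on the covariate. This was previously known only when the two are independent. The test is not modified, and the covariate needs only a finite first moment. Under a second moment we give a finite-sample bound: the $p$-value is within Wasserstein distance $c\kappa(\log n)^2\{nq(1-q)\}^{-1/7}$ of an exactly uniform $p$-value. Here $q$ is the probability that a lifetime is observed, and $\kappa$ is a moment ratio of the covariate, bounded over all Gaussian laws in all dimensions. No other feature of the lifetime or censoring distribution enters the bound. We also show that exact validity can fail, so an error term is unavoidable.

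## 2 Introduction

We study the type 1 error of optHSIC when censoring depends on the covariate. The test, due to Rindt et al. (2019), matches covariates to event times by a sequence of optimal transport problems. It then runs a permutation test on the resulting dataset, with distance covariance (Székely et al., 2007), a form of HSIC (Gretton et al., 2008; Sejdinovic et al., 2013), as the statistic. The main theorem of Rindt et al. states that the $p$-value is uniform under the null hypothesis if the censoring time $C$ is independent of the covariate $X$. In that case a plain permutation test is also valid, so the transformation matters most in the case the theorem excludes. For dependent censoring the authors report good calibration in simulations and leave validity, exact or asymptotic, open.

Guarantees under dependent censoring are available for other procedures. For two samples, Janssen (1991) and Neuhaus (1993) give asymptotically valid permutation versions of rank tests. Ter Schure et al. (2024) and de Roos and Jacobs (2026) obtain finite-sample validity from test martingales, and Martinussen et al. (2026) derive limit laws for omnibus tests of a treatment effect. For general covariates, the closest result is the kernel log-rank test of Fernández et al. (2023). Their wild bootstrap has the correct asymptotic level for bounded kernels and continuous censoring times, and they stress that this guarantee is pointwise in the distribution. None of these results applies to optHSIC.

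We answer the open question in both its forms. Asymptotic validity holds (Theorem 5.2), with a finite-sample bound that is uniform over lifetime and censoring distributions (Theorem 5.1). Exact validity fails (Theorem 6.1). The original proof rests on exchangeability and works for every statistic. We show that no argument of that generality can extend to dependent censoring: another statistic, applied to the same transformed data, has type 1 error tending to one.

Section 3 fixes notation. Section 4 describes the transformation as a random permutation. Section 5 contains the main results, and Section 6 the counterexamples. Proofs are in the Appendix.

## 3 Background Material

### 3.1 Right-Censored Lifetimes

Let $(X_j,T_j,C_j)$, $j\le n$, be i.i.d. copies of $(X,T,C)$, with $n\ge2$. We observe $X_j$, $Z_j=\min\{T_j,C_j\}$ and $\Delta_j=1\{T_j<C_j\}$. Write $\mathbf X=(X_j)$, $\mathbf C=(C_j)$ and $Z_{\max}=\max_jZ_j$.

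**Assumption 1:** $T$ and $C$ are conditionally independent given $X$.

**Assumption 2:** $T$ is finite and has a continuous distribution function $F$.

Both follow from the assumptions of Rindt et al. We work throughout under $H_0:X\perp T$, so that $T\perp(X,C)$. The law of $C$ given $X$ is arbitrary. In particular, $C$ may be a function of $X$.

Put $\bar F=1-F$, $\Lambda=-\log\bar F$ and
$$F_1(t)=P(Z\le t,\Delta=1),\qquad q=P(\Delta=1),\qquad v=nq(1-q).$$
Let $N(t)$ be the number of observed events up to time $t$. Let $e_i$ be the $i$-th event time, with $e_i=\infty$ if there is none. When $e_i<\infty$, let $J_i$ be the individual who fails at $e_i$, and let $\mathrm{AR}_i=\{j:Z_j\ge e_i\}$. The letter $c$ denotes absolute constants, which may change from line to line.

### 3.2 Kernels

On times, optHSIC uses the kernel $l(t,t')=2\min\{t,t'\}$. On covariates it uses $k(x,x')=\|x\|+\|x'\|-\|x-x'\|$. We allow any kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $Ek(X,X)<\infty$, where $\phi$ is a measurable map into a separable Hilbert space.

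Let $\xi(x)=\phi(x)-E\phi(X)$. For an independent copy $X'$ of $X$, define
$$\theta=E\|\xi(X)\|^2,\qquad s^2=E\langle\xi(X),\xi(X')\rangle^2,$$
$$\kappa=\frac{E\langle\xi(X),\xi(X')\rangle^4}{s^4}+\frac{\operatorname{Var}\|\xi(X)\|^2}{s^2}\ \ge1.$$
If $s=0$, the statistic vanishes and the test is exact, so we assume $s>0$. For the optHSIC kernel, $Ek(X,X)<\infty$ means $E\|X\|<\infty$, and $\kappa$ is finite when $E\|X\|^2<\infty$.

### 3.3 Two small-ball inequalities

We use the following classical results.

* (Esseen, 1966.) If a real random variable $Y$ has characteristic function $f$, then $P(|Y|\le\lambda)\le c\lambda\int_{|t|\le1/\lambda}|f(t)|\,dt$ for all $\lambda>0$.
* (Erdős, 1945.) Let $\chi_j$ be independent uniform signs, and suppose at least $r$ of the real numbers $a_j$ satisfy $|a_j|\ge a>0$. Then $\sum_j\chi_ja_j$ lies in any given interval of length $x$ with probability at most $c(1+x/a)/\sqrt r$.

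## 4 The transformation as a random permutation

### 4.1 Definition of the transformation

We restate the algorithm of Rindt et al. in terms of labels. At step $i=1,\dots,n$, let $\mathrm L_i=\{1,\dots,n\}\setminus\{\Sigma_1,\dots,\Sigma_{i-1}\}$.

* If $e_i<\infty$, take a coupling of $\mathrm{Uniform}(\mathrm{AR}_i)$ and $\mathrm{Uniform}(\mathrm L_i)$. Draw $\Sigma_i$ from the conditional law of its second coordinate given that the first equals $J_i$.
* If $e_i=\infty$, draw $\Sigma_i$ uniformly from $\mathrm L_i$.

The transformed dataset is $((X_{\Sigma_i},t_i))_{i\le n}$, where $t_i=\min\{e_i,Z_{\max}\}$.

In optHSIC the coupling is an optimal transport plan for the covariates. As in the original proof, it must be selected as a function of $(\mathbf X,\mathrm{AR}_i,\mathrm L_i)$, without using $J_i$ or later data. Our positive results hold for every such selection, optimal or not. They therefore also cover entropically regularised plans.

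**Lemma 4.1.** *Under $H_0$, the permutation $\Sigma$ is uniform and independent of $(\mathbf X,\mathbf C)$.*

*Proof.* See Appendix. ∎

This is the risk-set argument of Cox (1972). Rindt et al. give it as intuition and prove a version for permuted data. It does not imply validity, because $\Sigma$ need not be independent of the times $t_i$. Who has failed determines how many individuals remain to be censored, and hence the rate of later events.

### 4.2 The statistic

For a permutation $\sigma$ and $0\le i\le n$, put
$$V_i(\sigma)=\sum_{j\le i}\xi(X_{\sigma_j})-\frac in\sum_{j\le n}\xi(X_j),\qquad Q_i(\sigma)=\|V_i(\sigma)\|^2-\theta\,\frac{i(n-i)}n.$$
Since $l(t,t')=2\int_0^\infty1\{u<t\}1\{u<t'\}\,du$, the HSIC of $((X_{\sigma_i},t_i))_{i\le n}$ equals $2n^{-2}\int_0^{Z_{\max}}\|V_{N(t)}(\sigma)\|^2dt$. It therefore orders permutations in the same way as
$$H(\sigma)=\int_0^{Z_{\max}}Q_{N(t)}(\sigma)\,dt.$$
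Let $\Pi_1,\dots,\Pi_B$ be independent uniform permutations, independent of everything else. The optHSIC $p$-value is the rank of $H(\Sigma)$ among $H(\Sigma),H(\Pi_1),\dots,H(\Pi_B)$, divided by $B+1$. The largest value has rank 1, and ties are broken by independent uniform variables.

Write $\mathcal U_B$ for the uniform law on $\{\frac1{B+1},\dots,1\}$, and put $\alpha_B=\lfloor\alpha(B+1)\rfloor/(B+1)$.

## 5 Theoretical results on optHSIC

### 5.1 Auxiliary results

Over most of the time axis, $N(t)$ can be replaced by its mean. Two parts of the data need not concentrate, however: the earliest event times and $Z_{\max}$. Either can dominate $H$. The first lemma removes their dependence on $\Sigma$ at a small cost. Comparing a permutation test with an exact one through a coupling is in the spirit of Chung and Romano (2013).

**Lemma 5.1.** *Let $n\ge3$, $\ell=\log n$, $0<\varepsilon\le1/2$ and $nq>2\ell$. Choose $t_*$ with $F_1(t_*)=\varepsilon q$, and set*
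$$z_*=\inf\{z:P(Z>z)\le\ell/n\},\qquad\zeta=\max\{z_*,Z_{\max}\}.$$
*Then $t_*<z_*$. Under $H_0$ one can construct, jointly with the data and $\Sigma$, a permutation $\Sigma^\circ$ and a counting process $N^\circ\le n$ on $[0,t_*]$ such that:*

1. *$\Sigma^\circ$ is uniform and independent of $(\mathbf X,\zeta,N^\circ)$.*
2. *With probability at least $1-3\varepsilon\ell-4/n$, we have $\zeta=Z_{\max}$, $N^\circ=N$ on $[0,t_*]$, and*
$$\big|\{\Sigma_1,\dots,\Sigma_i\}\setminus\{\Sigma^\circ_1,\dots,\Sigma^\circ_i\}\big|\le20\ell^2\quad\text{for all }i.\tag{1}$$

*Proof.* See Appendix. ∎

The second lemma shows that two permuted statistics are rarely close, whatever the times are. Let $\eta,\eta'$ be independent copies of $\xi(X)-\xi(X')$.

**Lemma 5.2.** *Suppose $a,\beta>0$ and $P(|\langle\eta,\eta'\rangle|\ge a)\ge2\beta$. Let $w=(w_i)$ be nonnegative random weights. Let $\sigma,\sigma'$ be independent uniform permutations, independent of $(\mathbf X,w)$. Put $H_w=\sum_iw_iQ_i$ and $\omega_m=\sum_{i=m}^{n-m}w_i$. For every integer $2\le m\le n/2$ and every $0<\delta\le1$,*
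$$P\big(|H_w(\sigma)-H_w(\sigma')|<\delta am\omega_m\big)\le\frac c\beta\Big(m^{-1/2}+\delta\log\frac e\delta\Big).$$
*If $\kappa<\infty$, one may take $a=s$ and $\beta=1/(60\kappa)$.*

*Proof.* See Appendix. ∎

### 5.2 Type 1 error rate

**Theorem 5.1.** *Suppose that $H_0$ and Assumptions 1 and 2 hold, that $\kappa<\infty$, and that $0<q<1$. For all $n$ and $B$, the optHSIC $p$-value can be coupled with a variable $p^\circ\sim\mathcal U_B$ so that*
$$E|p-p^\circ|\le\rho:=\frac{c\,\kappa\,(\log n)^2}{\{nq(1-q)\}^{1/7}},$$
*where $c$ is an absolute constant. Consequently,*
$$\sup_{\alpha\in[0,1]}\big|P_{H_0}(p\le\alpha)-\alpha_B\big|\le\min\big\{(B+1)\rho,\ \sqrt{2\rho}\big\}.$$

*Proof.* See Appendix. ∎

The theorem needs no moments of $T$ or $C$, no finite time horizon, and no positivity or smoothness of the censoring law. All distributions may change with $n$. For a fixed distribution, the condition on the covariate can be weakened to the usual one for distance covariance.

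**Theorem 5.2.** *Fix a distribution satisfying $H_0$, Assumptions 1 and 2, and $Ek(X,X)<\infty$. Then*
$$\sup_{B\ge1}\ \sup_{\alpha\in[0,1]}\big|P_{H_0}(p\le\alpha)-\alpha_B\big|\longrightarrow0\qquad(n\to\infty).$$

*Proof.* See Appendix. ∎

### 5.3 Multidimensional covariates

The dimension enters Theorem 5.1 only through $\kappa$.

**Lemma 5.3.** *For the optHSIC kernel, $\kappa$ is bounded by an absolute constant over all nonconstant Gaussian vectors $X$ in all dimensions.*

*Proof.* See Appendix. ∎

For Gaussian covariates, optHSIC is thus asymptotically exact however fast the dimension grows. It suffices that the expected numbers of observed and of censored lifetimes both grow faster than $(\log n)^{14}$.

## 6 What fails when censoring depends on the covariate

**Theorem 6.1.** *Let $X\in\{0,1\}$ and $C=1+2X$. Let $T$ be independent of $X$, with density $3/4$ on $[0,1]$ and $1/4$ on $[2,3]$. Use the optimal transport couplings, and fix $B$ and $\alpha\in\{\frac1{B+1},\dots,\frac B{B+1}\}$.*

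1. *If $P(X=1)=\lambda/n$ with $\lambda>0$ small enough, then optHSIC satisfies $\liminf_nP_{H_0}(p\le\alpha)>\alpha$.*
2. *If $P(X=1)=1/2$, there is a statistic whose permutation test on the transformed dataset satisfies $P_{H_0}(p\le\alpha)\to1$.*

*Proof.* See Appendix. ∎

In part 1, $v\sim3n/16$. So optHSIC is not exact, and the bound of Theorem 5.1 must depend on the covariate distribution. Table 1 collects the results.

| | optHSIC, finite $n$ | optHSIC, $n\to\infty$ | Arbitrary statistic |
|---|---|---|---|
| $C\perp X$ (Rindt et al.) | Exact | Exact | Exact |
| $C\not\perp X$ | Error bounded (Theorem 5.1), but can be positive (Theorem 6.1) | Exact (Theorem 5.2) | Type 1 error can tend to 1 (Theorem 6.1) |

*Table 1: Type 1 error of permutation tests on the transformed dataset.*

## 7 Discussion

The calibration of optHSIC under dependent censoring has two sources. The transformation always produces a uniform permutation, and distance covariance is insensitive to the fluctuations of the times that remain dependent on this permutation. By Theorem 6.1, the first property alone is not enough.

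We do not claim that the exponent $1/7$ is optimal. The bound establishes uniformity, but it is not numerically informative at moderate sample sizes. The sharp rate, covariates without a first moment, and the consistency of optHSIC are not settled here.

## A Appendix

### A.1 Proof of Lemma 4.1

Condition on $(\mathbf X,\mathbf C)$ and on steps $1,\dots,i-1$, with $e_0=0$. The lifetimes of the individuals still under observation are i.i.d., with law $F$ conditioned to exceed $e_{i-1}$. Take any $j$ among them with $C_j>t$. The probability that the next event falls in $dt$ and belongs to $j$ is $d\Lambda(t)$ times the probability of no event in $(e_{i-1},t)$. This does not depend on $j$.

Given also $e_i<\infty$, the individual $J_i$ is therefore uniform on $\mathrm{AR}_i$. The conditioning fixes the coupling, so $\Sigma_i$ is uniform on $\mathrm L_i$. When $e_i=\infty$ this holds by definition. Multiplying over $i$ proves the lemma. ∎

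### A.2 Proof of Lemma 5.1

Write $z=z_*$. Then $P(Z>z)\le\ell/n\le P(Z\ge z)$, so
$$P(\zeta\ne Z_{\max})\le(1-\ell/n)^n\le1/n.$$
Also $P(Z>t_*)\ge(1-\varepsilon)q>\ell/n$, so $t_*<z$. In $F_1(t)=\int_0^tP(C>u)\,dF(u)$ the integrand is nonincreasing, which gives $F_1\ge qF$. Hence $0<F(t_*)\le\varepsilon$.

*Step 1: revealing the last individuals.* Independently of $(\mathbf X,\mathbf C)$, draw independent variables $T_j',T_j''\sim F$ and $W_j$ with
$$P(W_j>t)=\frac{1-\bar F(z)/\bar F(t)}{F(z)},\qquad0\le t\le z.$$
If $\bar F(z)=0$, set $W_j=\infty$ instead; the probabilities in (2) and (3) below then vanish. In either case, $\min\{T_j',W_j\}$ has the law of $T$ given $T\le z$. Put
$$A=\{j:C_j>z,\ T_j''>z\},\qquad A'=\{j:C_j>z,\ T_j''\le z\}.$$
Set $T_j=T_j''$ on $A$, $T_j=\min\{T_j',W_j\}$ on $A'$, and $T_j=T_j'$ otherwise. This gives the data their correct law.

Let $\mathcal G$ be generated by $\mathbf X$, $\mathbf C$, $(T_j'')$ and $(W_j)$. Since $A=\{j:Z_j>z\}$, the variable $\zeta$ is $\mathcal G$-measurable.

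Let $y=P(Z>z)=P(C>z)\bar F(z)$, so that $y\le\ell/n\le1/e$. Integration gives $P(W_j<T_j')=\bar F(z)\Lambda(z)/F(z)$. Therefore
$$P(j\in A',\,W_j<T_j')=y\Lambda(z)\le y\log(1/y)\le\ell^2/n,\tag{2}$$
$$P(j\in A',\,W_j\le t_*)=yF(t_*)/\bar F(t_*)\le2\varepsilon\ell/n.\tag{3}$$

Call an event *exceptional* if it belongs to a member of $A$, or to some $j\in A'$ with $W_j<T_j'$. Call it *ordinary* otherwise. Put $C_j'=\min\{C_j,W_j\}$ on $A'$ and $C_j'=C_j$ elsewhere. Given $\mathcal G$, the ordinary events are those of the i.i.d. lifetimes $T_j'$, $j\notin A$, censored at the known times $C_j'$.

*Step 2: constructing $\Sigma^\circ$.* Let $\mathcal F_i$ be generated by $\mathcal G$, everything observed or drawn in steps $1,\dots,i-1$, and $e_i$. Ordinary event times almost surely differ from all $W_j$ and $T_j''$, so $\mathcal F_i$ determines whether the $i$-th event is ordinary.

If it is, the argument of Section A.1 shows that $J_i$ is conditionally uniform on $\mathrm{AR}_i\setminus A$. The conditional law of $\Sigma_i$ is then within total variation distance $|A|/|\mathrm{AR}_i|$ of $\mathrm{Uniform}(\mathrm L_i)$. If $e_i=\infty$, this distance is zero.

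At every step, use fresh randomness to couple $\Sigma_i$ maximally, given $\mathcal F_i$, with a label $\Sigma_i'$ that is uniform on $\mathrm L_i$. Let $\mathrm L_i^\circ$ be the complement of $\{\Sigma_1^\circ,\dots,\Sigma_{i-1}^\circ\}$. Define $\Sigma_i^\circ$ as the image of $\Sigma_i'$ under the bijection $\mathrm L_i\to\mathrm L_i^\circ$ that fixes the intersection and is increasing on the remaining labels. Then
$$\Sigma_i^\circ\mid\mathcal F_i\sim\mathrm{Uniform}(\mathrm L_i^\circ).\tag{4}$$
In particular, $\Sigma^\circ$ is uniform given $\mathcal G$.

The size of $\mathrm L_i\setminus\mathrm L_i^\circ$ does not increase when $\Sigma_i'=\Sigma_i$, and otherwise increases by at most one. So the left side of (1) is at most the number of exceptional events plus the number $G$ of ordinary steps with $\Sigma_i'\ne\Sigma_i$.

A sum $Y$ of indicators whose successive conditional probabilities total at most $\mu$ satisfies $E2^Y\le e^\mu$. By Markov's inequality, $P(|A|>3\ell)\le1/n$. Likewise, by (2), the probability that $A'$ has more than $3\ell^2$ exceptional events is at most $1/n$. The sizes $|\mathrm{AR}_i|$ are distinct, so $\sum_i1/|\mathrm{AR}_i|\le2\ell$. On $\{|A|\le3\ell\}$ this yields $E[2^G\mid\mathcal G]\le e^{6\ell^2}$, and hence $P(G>11\ell^2\mid\mathcal G)\le1/n$. Thus (1) fails with probability at most $3/n$.

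*Step 3: the early event times.* Let $\Omega_0=\{W_j>t_*\text{ for all }j\in A'\}\in\mathcal G$. By (3), $P(\Omega_0^c)\le2\varepsilon\ell$. Condition on $\mathcal G$ and work on $\Omega_0$, where all events in $[0,t_*]$ are ordinary. They occur with intensity $R(t)\,d\Lambda(t)$, where
$$R(t)=\#\{j\notin A:C_j'>t,\ T_j'\ge t\}.$$
This variable is binomial with success probability $\bar F(t)$. If $r(t)$ denotes its mean, its variance is $r(t)F(t)$.

Put $\tau_i=e_i$ if $e_i\le t_*$, and $\tau_i=\infty$ otherwise. Let $\nu$ be the law of the first $n$ points of a Poisson process on $[0,t_*]$ with mean measure $r\,d\Lambda$, with missing points set to $\infty$.

Apply the chain rule for relative entropy in the order $\tau_1,\Sigma_1^\circ,\tau_2,\Sigma_2^\circ,\dots$. The terms for $\Sigma_i^\circ$ vanish by (4). By convexity, the term for $\tau_i$ can only increase when we condition on all of steps $1,\dots,i-1$. It then compares waiting times with hazards $R\,d\Lambda$ and $r\,d\Lambda$, and equals the expected integral of $R\log(R/r)-R+r$ against $d\Lambda$ over $(\tau_{i-1},\tau_i]\cap[0,t_*]$.

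Summing over $i$ and using $0\le x\log x-x+1\le(x-1)^2$, we obtain
$$\mathrm{KL}\big(\mathcal L(\Sigma^\circ,\tau\mid\mathcal G)\,\big\|\,\mathrm{Uniform}\otimes\nu\big)\le\int_0^{t_*}\frac{\operatorname{Var}R(t)}{r(t)}\,d\Lambda(t)\le F(t_*)\Lambda(t_*)\le2\varepsilon^2,$$
with the integrand read as zero where $r=0$.

By Pinsker's inequality, the two laws are within total variation distance $\varepsilon$. They have the same first marginal. A maximal coupling given $\Sigma^\circ$ therefore produces $\tau^\circ$ with $(\Sigma^\circ,\tau^\circ)\sim\mathrm{Uniform}\otimes\nu$ and $P(\tau^\circ\ne\tau\mid\mathcal G)\le\varepsilon$.

Let $N^\circ$ count the points of $\tau^\circ$ on $\Omega_0$, and set $N^\circ=0$ off $\Omega_0$. Then $\Sigma^\circ$ is uniform given $(\mathcal G,N^\circ)$, which is part 1. Adding the failure probabilities gives part 2. ∎

### A.3 Proof of Lemma 5.2

We use the decoupling device of Götze (1979) and Costello et al. (2006). The event in question is empty when $\omega_m=0$, so we work on $\{\omega_m>0\}$. Put $\lambda=\delta am\omega_m$.

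For each $j\le m$, swap positions $j$ and $n+1-j$ of $\sigma$ if an independent uniform sign $\chi_j$ equals $-1$. The resulting permutation $\sigma^\chi$ is again uniform. The vectors $\eta_j=\xi(X_{\sigma_j})-\xi(X_{\sigma_{n+1-j}})$, $j\le m$, are i.i.d. copies of $\eta$. Up to a term free of $\chi$,
$$V_i(\sigma^\chi)=\tfrac12\sum_{j\le\min\{m,\,i,\,n-i\}}\chi_j\eta_j.$$
So $H_w(\sigma^\chi)$ is a quadratic polynomial in $\chi$. For $j<h$, the coefficient of $\chi_j\chi_h$ is $\frac12\omega_h\langle\eta_j,\eta_h\rangle$.

Let $I_1=\{j\le m/2\}$ and $I_2=\{m/2<h\le m\}$. Apply Cauchy–Schwarz over the signs in $I_2$, introduce independent copies $\chi_j'$ of the signs in $I_1$, and then average over the signs in $I_2$. This gives
$$\big|E_\chi e^{\mathrm itH_w(\sigma^\chi)}\big|^2\le E_{\chi,\chi'}\prod_{h\in I_2}|\cos(tb_h)|,\qquad b_h=\frac{\omega_h}2\sum_{j\in I_1}(\chi_j-\chi_j')\langle\eta_j,\eta_h\rangle.$$
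Given $(\mathbf X,w)$, the characteristic function of $H_w(\sigma)-H_w(\sigma')$ is $|E_\sigma e^{\mathrm itH_w(\sigma)}|^2$. By the inequalities of Jensen and Esseen, the probability to be bounded is at most
$$c\,E\Big[\lambda\int_{|t|\le1/\lambda}\prod_{h\in I_2}|\cos(tb_h)|\,dt\Big].\tag{5}$$
The expression in brackets never exceeds 2.

Call $h\in I_2$ *good* if $P(|\langle\eta',\eta_h\rangle|\ge a\mid\eta_h)\ge\beta$. Each $h$ is good with probability at least $\beta$. Let $r=\lceil\beta m/6\rceil$. Both $I_1$ and $I_2$ have at least $m/3$ elements. By Chebyshev's inequality, each of the following has probability at most $c/(\beta m)$:

* There are fewer than $r$ good indices.
* Given $(\eta_h)_{h\in I_2}$ and a particular good $h$, fewer than $r$ indices $j\in I_1$ satisfy $|\langle\eta_j,\eta_h\rangle|\ge a$.

Outside the first event, the product in (5) is at most the average of $|\cos(tb_h)|^r$ over the first $r$ good indices. The integral of $|\cos|^r$ over a period is at most $c/\sqrt r$, so
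$$\lambda\int_{|t|\le1/\lambda}|\cos(tb_h)|^r\,dt\le\frac c{\sqrt r}+c\min\Big\{1,\frac\lambda{\sqrt r\,|b_h|}\Big\}.$$
Since $\omega_h\ge\omega_m$, outside the second event Erdős's inequality gives $P_\chi(|b_h|\le x)\le c\{1+x/(a\omega_m)\}/\sqrt r$. Hence
$$E_\chi\min\Big\{1,\frac\lambda{\sqrt r|b_h|}\Big\}=\int_0^1P_\chi\Big(|b_h|<\frac\lambda{u\sqrt r}\Big)du\le\frac c{\sqrt r}+\int_0^1\min\Big\{1,\frac{c\delta}{\beta u}\Big\}du.$$
The last integral is at most $(c/\beta)\delta\log(e/\delta)$. Substituting into (5) proves the bound.

Finally, $E\langle\eta,\eta'\rangle^2=4s^2$ and $E\langle\eta,\eta'\rangle^4\le256\kappa s^4$. The Paley–Zygmund inequality gives $P(|\langle\eta,\eta'\rangle|\ge s)\ge9/(256\kappa)\ge1/(30\kappa)$. ∎

### A.4 Proof of Theorem 5.1

We first bound the effect on $Q_m(\sigma)$ of changing $m$ or $\sigma$ slightly. Write $\|\cdot\|_2$ for the $L^2(P)$ norm.

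**Lemma A.1.** *Let each of $\sigma$ and $\sigma^\circ$ be uniform and independent of $\mathbf X$, their joint law with $\mathbf X$ being otherwise arbitrary. Let $1\le m<n$ and $u=\min\{m,n-m\}$.*

1. *For $1\le h\le u$,*
$$\Big\|\max_{|i-m|\le h}|Q_i(\sigma)-Q_m(\sigma)|\Big\|_2\le cs\sqrt{\kappa hu}.$$
2. *Let $\mathcal E$ be an event on which $|\{\sigma_1,\dots,\sigma_m\}\setminus\{\sigma_1^\circ,\dots,\sigma_m^\circ\}|\le b$. Then*
$$\big\|(Q_m(\sigma)-Q_m(\sigma^\circ))1_{\mathcal E}\big\|_2\le cs\sqrt\kappa\,(bu^{3/4}+b^2u^{1/2}).$$

*Proof.* Reversing the permutations if necessary, assume $u=m\le n/2$. Define
$$K_{jj'}=\langle\xi(X_j),\xi(X_{j'})\rangle-\theta1\{j=j'\}.$$
For $I=\{\sigma_1,\dots,\sigma_m\}$ and the vector $g=1_I-m/n$, we have $Q_m(\sigma)=g^\top Kg$. The covariates $X_{\sigma_1},\dots,X_{\sigma_n}$ are i.i.d.

*Part 1.* Put $M_i=\sum_{j,j'\le i}K_{\sigma_j\sigma_{j'}}$ and $M_i'=\sum_{j,j'>i}K_{\sigma_j\sigma_{j'}}$. Expanding the quadratic form gives
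$$Q_i(\sigma)=\Big(1-\frac in\Big)M_i+\frac inM_i'-\frac in\Big(1-\frac in\Big)M_n.$$
The sequence $M_i$ is a martingale. Its $i$-th increment has variance $\operatorname{Var}K_{11}+4(i-1)s^2\le4\kappa s^2i$. Likewise $M_i'$ is a martingale in reversed time, with increment variances at most $4\kappa s^2n$.

By Doob's inequality, the maximal changes of $M_i$ and $M_i'$ over $|i-m|\le h$ have norms at most $cs\sqrt{\kappa hm}$ and $cs\sqrt{\kappa hn}$. The second is multiplied by $i/n\le2m/n$. The three coefficients change by at most $h/n$, and $M_m$, $M_m'$, $M_n$ have norms at most $2s\sqrt\kappa\,n$. Each contribution is thus at most $cs\sqrt{\kappa hm}$.

*Part 2.* Let $I^\circ=\{\sigma_1^\circ,\dots,\sigma_m^\circ\}$ and $\tilde g=1_{I\cap I^\circ}-m/n$. On $\mathcal E$,
$$|g^\top Kg-\tilde g^\top K\tilde g|\le2b\max_{j\in I}|(Kg)_j|+b^2\max_{j,j'\in I}|K_{jj'}|.$$
The right side does not involve $\sigma^\circ$.

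Given $\sigma$ and $X_j$, the terms $K_{jj'}g_{j'}$ with $j'\ne j$ are independent and centred. Since $\sum_{j'}g_{j'}^2\le m$, their sum has unconditional fourth moment at most $3m^2\kappa s^4$. We bound maxima by sums of fourth powers off the diagonal, and by sums of squares on it. This yields
$$\Big\|\max_{j\in I}|(Kg)_j|\Big\|_2\le cs\sqrt\kappa\,m^{3/4},\qquad\Big\|\max_{j,j'\in I}|K_{jj'}|\Big\|_2\le cs\sqrt{\kappa m}.$$
The same argument compares $Q_m(\sigma^\circ)$ with $\tilde g^\top K\tilde g$. ∎

We now prove the theorem. Let $\ell=\log n$. We may assume $v^{1/7}\ge c_0\ell^2$ for a large absolute constant $c_0$, since otherwise the claim is trivial for $c\ge c_0$. Set
$$\varepsilon=\delta=\ell v^{-1/7},\qquad m_0=\lfloor\varepsilon v\rfloor.$$
For $c_0$ large, Lemma 5.1 applies and $m_0\ge c_0\ell^8$.

*Step 1: an exact test.* For $t>t_*$, extend $N^\circ$ by the deterministic function $m(t)=\lfloor nF_1(\min\{t,z_*\})\rfloor$. Put $u(t)=\min\{m(t),n-m(t)\}$, and note that $u(t)\ge m_0$. Define
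$$H^\circ(\sigma)=\int_0^\zeta Q_{N^\circ(t)}(\sigma)\,dt.$$
Compute $p^\circ$ from $H^\circ(\Sigma^\circ),H^\circ(\Pi_1),\dots,H^\circ(\Pi_B)$, using the same tie-breaking variables as for $p$. These $B+1$ permutations are i.i.d. given $(\mathbf X,\zeta,N^\circ)$, so $p^\circ\sim\mathcal U_B$.

Each rank is one plus a sum of $B$ pairwise comparisons. Therefore
$$E|p-p^\circ|\le P\big(|H^\circ(\Sigma^\circ)-H^\circ(\Pi_1)|\le\mathrm{Err}\big),\tag{6}$$
where $\mathrm{Err}=|H(\Sigma)-H^\circ(\Sigma^\circ)|+|H(\Pi_1)-H^\circ(\Pi_1)|$.

*Step 2: bounding the error.* The variable $N(t)$ is binomial with mean $nF_1(t)$. For $t>t_*$, this mean is within $\ell+1$ of $m(t)$, because $nP(Z>z_*)\le\ell$. Apply Bernstein's inequality at $t=\infty$ and at one time for each integer value of $nF_1$. By monotonicity of $N$, with probability at least $1-c/n$,
$$|N(t)-m(t)|\le h(t):=c_1\sqrt{\ell u(t)}\quad\text{for all }t>t_*,\tag{7}$$
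where $c_1$ is absolute. For $c_0$ large, $h(t)\le u(t)$.

For $t>t_*$, define
$$D(t)=\sum_{\sigma\in\{\Sigma,\Pi_1\}}\max_{|i-m(t)|\le h(t)}|Q_i(\sigma)-Q_{m(t)}(\sigma)|+|Q_{m(t)}(\Sigma)-Q_{m(t)}(\Sigma^\circ)|\,1\{(1)\text{ holds}\}.$$
Lemmas 4.1 and A.1, with $u(t)\ge\ell^8$, give $\|D(t)\|_2\le cs\sqrt\kappa\,\ell^2u(t)^{3/4}$. When (7) and the event in part 2 of Lemma 5.1 both hold,
$$\mathrm{Err}\le\int_{t_*}^{z_*}D(t)\,dt+(\zeta-z_*)D(z_*).\tag{8}$$

Let
$$\Gamma_1=\max_{m_0\le m\le n/2}m\cdot\mathrm{Leb}\{t\in(t_*,z_*]:u(t)\ge m\}>0,$$
and let $m_1$ be an integer attaining the maximum. Put $m_2=u(z_*)$ and $\Gamma_2=m_2(\zeta-z_*)$. Note that $\Gamma_1$, $m_1$ and $m_2$ are deterministic. Splitting according to $2^jm_0\le u(t)<2^{j+1}m_0$ gives
$$\int_{t_*}^{z_*}u(t)^{3/4}dt\le\sum_{j\ge0}(2^{j+1}m_0)^{3/4}\frac{\Gamma_1}{2^jm_0}\le c\,\Gamma_1m_0^{-1/4}.$$
By the inequalities of Minkowski and Chebyshev,
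$$P\Big(\int_{t_*}^{z_*}D(t)\,dt\ge\frac{\delta s\Gamma_1}2\Big)+P\Big(D(z_*)\ge\frac{\delta sm_2}2\Big)\le\frac{c\kappa\ell^4}{\delta^2\sqrt{m_0}}.$$
Outside these two events, (8) implies $\mathrm{Err}<\delta s\max\{\Gamma_1,\Gamma_2\}$.

*Step 3: comparing the ranks.* We have $H^\circ=H_w$ with $w_i=\mathrm{Leb}\{t\le\zeta:N^\circ(t)=i\}$. These weights satisfy $\Gamma_j\le m_j\omega_{m_j}$ for $j=1,2$. Apply Lemma 5.2 to $(\Sigma^\circ,\Pi_1)$ at $m=m_1$ and at $m=m_2$. Together with (6), this gives
$$E|p-p^\circ|\le c\Big(\varepsilon\ell+\frac1n+\frac{\kappa\ell^4}{\delta^2\sqrt{m_0}}+\frac\kappa{\sqrt{m_0}}+\kappa\delta\log\frac e\delta\Big)\le c\kappa\ell^2v^{-1/7}.$$

*Step 4: the rejection probability.* Both $p$-values lie on a grid of mesh $1/(B+1)$, so $P(p\ne p^\circ)\le(B+1)\rho$.

For the other bound, suppose their distribution functions differ by $x$ at a grid point. By monotonicity, in one direction they differ by at least $x-j/(B+1)$ at the $j$-th next grid point. Their $L^1$ distance is then at least $x^2/2$. It is also at most $E|p-p^\circ|$, so $x\le\sqrt{2\rho}$. ∎

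### A.5 Proof of Theorem 5.2

If $q=0$, the statistic vanishes. If $q=1$, the order of failures is independent of the event times, and Section A.1 applies conditionally on all these times. In both cases the test is exact.

Let $0<q<1$, and let $z_\infty\in(0,\infty]$ be the essential supremum of $Z$. For $y\in(0,1]$, the Glivenko–Cantelli theorem and the continuity of $F_1$ give
$$N(yZ_{\max})/n\to f(y):=F_1(yz_\infty)\quad\text{almost surely}.$$
We compare
$$\tilde H(\sigma)=\int_0^1\|V_{N(yZ_{\max})}(\sigma)\|^2dy\qquad\text{and}\qquad\tilde H^\circ(\sigma)=\int_0^1\|V_{\lfloor nf(y)\rfloor}(\sigma)\|^2dy.$$
The first yields the optHSIC $p$-value. By Lemma 4.1, the second, evaluated at $\Sigma,\Pi_1,\dots,\Pi_B$, yields $p^\circ\sim\mathcal U_B$.

Let $\sigma\in\{\Sigma,\Pi_1\}$. Doob's inequality for sums of i.i.d. centred vectors gives $E\max_{|i-m|\le h}\|V_i-V_m\|^2\le c\theta h$. In particular, $E\max_i\|V_i\|^2\le c\theta n$. For every $\gamma>0$, it follows that
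$$E\|V_{N(yZ_{\max})}-V_{\lfloor nf(y)\rfloor}\|\le c\sqrt{\theta n}\,\Big\{\sqrt\gamma+P\big(|N(yZ_{\max})-\lfloor nf(y)\rfloor|>\gamma n\big)^{1/2}\Big\}.$$
By dominated convergence, the integral of the left side over $y$ is $o(\sqrt n)$. Since $\max_i\|V_i\|=O_P(\sqrt n)$, we get $\tilde H(\sigma)-\tilde H^\circ(\sigma)=o_P(n)$.

The function $f$ is continuous on $(0,1]$ and $f(1)=q$. So for some $\gamma_0>0$ we have $2\gamma_0\le f\le1-2\gamma_0$ on an interval of positive length. Up to an additive constant, $\tilde H^\circ$ therefore has the form $H_w$, with $\omega_{\lfloor\gamma_0n\rfloor}$ bounded away from zero.

Since $s>0$, Lemma 5.2 applies for some $a,\beta>0$. It gives
$$\lim_{\delta\downarrow0}\limsup_nP\big(|\tilde H^\circ(\Sigma)-\tilde H^\circ(\Pi_1)|\le\delta n\big)=0.$$
As in (6), $E|p-p^\circ|\to0$ uniformly in $B$. Step 4 of Section A.4 completes the proof. ∎

### A.6 Proof of Lemma 5.3

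For the optHSIC kernel,
$$\langle\xi(x),\xi(x')\rangle=-\|x-x'\|+E\|x-X'\|+E\|X-x'\|-E\|X-X'\|.$$
We may therefore take $X=(\sqrt{\lambda_j}\,g_j)_j$ with i.i.d. standard normal $g_j$. Put $a_1=\sum\lambda_j$ and $a_2=\sum\lambda_j^2$.

We have $|\|X\|-\sqrt{a_1}|\le|\sum_j\lambda_j(g_j^2-1)|/\sqrt{a_1}$, and the right side has $L^4$ norm at most $c\sqrt{a_2/a_1}$. Since $X-X'$ has the law of $\sqrt2X$, it follows that
$$E\langle\xi(X),\xi(X')\rangle^4\le c(a_2/a_1)^2,\qquad\operatorname{Var}\|\xi(X)\|^2\le c\,a_2/a_1.$$

For a lower bound on $s$, pass to the independent variables $(g_j\pm g_j')/\sqrt2$ and integrate by parts:
$$E\big[\langle\xi(X),\xi(X')\rangle g_jg_j'\big]=\frac{E[\|X\|(g_j^2-1)]}{\sqrt2}=\frac{\lambda_j}{\sqrt2}E\frac{g_j^2}{\|X\|}\ge\frac{\lambda_j}{\sqrt{6a_1}}.$$
The last step is Jensen's inequality under the measure $g_j^2\,dP$, using $Eg_j^2\|X\|^2\le3a_1$. The variables $g_jg_j'$ are orthonormal, so Bessel's inequality gives $s^2\ge a_2/(6a_1)$. ∎

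### A.7 Proof of Theorem 6.1

Nobody is censored before time 1. Until then the optimal coupling preserves covariate values, so each event time below 1 is paired with its own covariate. Afterwards only individuals with $X=1$ are at risk, and all of them are observed to fail.

*Part 1.* If every $X_j$ is 0, the statistic vanishes and the test rejects with probability $\alpha$.

Suppose exactly one individual has $X=1$, and let $T$ be its lifetime. When this covariate is paired with time $t$, HSIC is an increasing affine function of $d_n(t)=n^{-1}\sum_i|t-t_i|$. Asymptotically, three quarters of the $t_i$ are uniform on $[0,1]$, and the remaining quarter form an atom at $Z_{\max}$. Thus
$$d_n(t)-d_n(0)\to\tfrac34t^2-t\quad\text{uniformly on }[0,1].$$
Let $U$ be the probability that one permuted dataset outranks the observed one, given the transformed data and its tie-breaking variable. There are two cases.

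* If $T<1$, the covariate 1 is paired with $T$, and $Z_{\max}=1$ with probability tending to one. In the limit, the times in $[0,1/3)$ rank above the atom, and those in $(1/3,1)$ rank below it. These two sets have masses $1/4$ and $1/2$. So $U$ is asymptotically uniform on $[0,1/4]$ given $T<1/3$, and on $[1/2,1]$ given $1/3<T<1$.
* If $T\ge2$, the covariate 1 is paired with $Z_{\max}=T$. Now $d_n(T)-d_n(0)\to-\frac14+\frac12(T-1)>0$, so the atom ranks highest. Hence $U$ is asymptotically uniform on $[0,1/4]$.

The limit law of $U$ thus has density 2 on $[0,1/4]$, density 0 on $(1/4,1/2)$, and density 1 on $[1/2,1]$.

Given $U=u$, the test rejects with probability $\psi(u)=P(1+\mathrm{Bin}(B,u)\le\alpha(B+1))$. This function is strictly decreasing and integrates to $\alpha$. The conditional rejection probability therefore tends to $\alpha+b$, where
$$b=\int_0^{1/4}\psi-\int_{1/4}^{1/2}\psi>0.$$
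Two or more individuals have $X=1$ with probability at most $\lambda^2/2$. Hence
$$\liminf_nP(p\le\alpha)\ge\alpha+b\lambda e^{-\lambda}-\lambda^2/2,$$
which exceeds $\alpha$ for small $\lambda$.

*Part 2.* Take as statistic the indicator that the number of distinct times above 1 equals the number of covariates 1 paired with times above 1.

With probability tending to one, some individual with $X=1$ survives past time 1. In the transformed dataset both counts then equal the number of such survivors, so the statistic is 1.

Under a uniform permutation the first count is unchanged. The second is hypergeometric with variance of order $n$, so it takes any given value with probability tending to zero. Therefore $p=1/(B+1)$ with probability tending to one. ∎
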